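# Causal inference with background knowledge when a few edges are masked

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge of a causal graph is *masked* if its ends are independent given some set of variables. The standard rules for combining independence facts with background knowledge assume that no edge is masked. This paper allows $k$ masked edges in unknown places and answers two questions: (i) Can the independence facts be reconciled with given required and forbidden edges? (ii) Which direct and indirect causal relationships hold in every reconciliation? The explanations considered are directed acyclic graphs on the $n$ observed variables. The independence facts are assumed to be those of a given directed acyclic graph or maximal ancestral graph. Both questions are answered in time $(k+2)^{O(k)}n^{O(1)}$, and the number of minimal sets of at most $k$ masked edges is bounded independently of $n$. For unbounded $k$ the first question is NP-complete. For normal data, the least number of masked edges that defeats a claim determines when the claim can be tested uniformly against graphs with a bounded number of edges. Under smooth priors it also gives the rate at which the posterior probability of error vanishes.

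## 1 INTRODUCTION

Meek (1995) showed that four orientation rules extract every edge orientation that follows from a set of independence facts together with required and forbidden edges. Later work has sped up the computation (Wienöbst et al. 2021), admitted other kinds of knowledge (Fang et al. 2022), and used the output to infer causal effects (Perković et al. 2017). In all of this work the causal graph must entail exactly the observed independence facts. This is the assumption of faithfulness.

Conclusions can depend heavily on that assumption. An edge may be cancelled by another path or be too weak to detect, and the remaining facts may still fit some other graph perfectly (Zhang and Spirtes 2008). Such edges rule out uniformly consistent inference (Robins et al. 2003), and they can make an inferred orientation reverse repeatedly as the sample grows (Kelly and Mayo-Wilson 2010). They can also make correct background knowledge appear to contradict the data.

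These negative results do not say which conclusions in a given problem are fragile. One orientation may be overturned by a single missed edge while another needs ten, and the orientation rules report the two alike. In this paper I give an algorithm that finds the causal relationships which survive any $k$ masked edges, under arbitrary required and forbidden edges. The degree of the polynomial in its running time does not depend on $k$, and no bound on degrees or clique sizes is needed. Meek's problems are the case $k=0$.

### 1.1 DEFINITIONS

Let $\mathcal M$ be a *dependency model*, that is, a set of conditional independence statements about a set $V$ of $n$ variables. A pair $a,b$ is *separable* if $\mathcal M$ contains $a\perp\!\!\!\perp b\mid S$ for some $S$.

A directed acyclic graph (DAG) on $V$ is an *explanation* of $\mathcal M$ if every independence it entails is in $\mathcal M$. An explanation must join every inseparable pair. Its other edges are *masked*. A *$k$-explanation* has at most $k$ masked edges.

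I assume throughout that $\mathcal M$ is the dependency model of a given maximal ancestral graph $M$ (Richardson and Spirtes 2002). These graphs have directed, bidirected and undirected edges. They represent exactly the models obtained from DAGs by marginalizing and conditioning, and every DAG is one. The 0-explanations entail all of $\mathcal M$ (fact F3 in the appendix), so they are Meek's *complete causal explanations*.

*Background knowledge* is a triple $\mathcal K=\langle\mathbf F,\mathbf R,\mathbf O\rangle$ of forbidden edges, required edges and ordered pairs. A DAG is *consistent* if it contains $\mathbf R$, avoids $\mathbf F$, and has a topological order in which $a$ precedes $b$ for every $(a,b)\in\mathbf O$. I call $a$ a *tail* and $b$ a *head* of $\mathbf O$, and write $q=|\mathbf O|$. Meek's knowledge has $q=0$. Temporal tiers also need only $q=0$, since they can be expressed by forbidden edges.

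For a graph $G$ and a total order $\pi$, the DAG $G_\pi$ has $a\to b$ when $a$ precedes $b$ and $G$ does not entail that they are independent given the other predecessors of $b$. I write $a<b$ for "$a$ precedes $b$ in $\pi$". The *skeleton* of a graph is its set of adjacent pairs. Every vertex is its own ancestor and descendant.

Two vertices of a DAG are *married* if they are nonadjacent and have a common child. The *moral graph* joins all adjacent and all married pairs. For a married pair $e$, let $D(e)$ be the set of descendants of its common children.

Suppose $x\to y$ is the only directed path from $x$ to $y$, and let $P=(pa(x)\cup pa(y))\setminus\{x\}$. To *reverse* the edge is to give $y$ the parents $P$ and $x$ the parents $P\cup\{y\}$. The result is a DAG that entails no new independence (Shachter 1986). The edge is *covered* if $pa(y)=pa(x)\cup\{x\}$. Reversing a covered edge gives a Markov equivalent DAG (Chickering 1995). Any other reversal adds an adjacency.

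### 1.2 PROBLEMS

Given $M$, $\mathcal K$ and $k$, I consider three problems.

(A) Is there a consistent $k$-explanation of $\mathcal M$?

(B) What are the inclusion-minimal skeletons of consistent $k$-explanations?

(C) Which edges and ancestor relationships are present in every consistent $k$-explanation?

### 1.3 OVERVIEW OF SOLUTIONS

Problems (A) and (C) reduce to (B). The algorithm for (B) builds a causal order from the last variable to the first, in four phases.

I Replace $M$ by a DAG.

II Place every variable that can go last at no cost.

III When no such variable remains, find a variable that can go last in a minimal solution.

IV Add an adjacency by reversing an edge out of that variable, and return to phase II.

The difficulty is in phase III. There may be $n$ candidates, and the right one may lie arbitrarily far from the knowledge that causes the conflict. Two ideas handle this. First, beyond a certain point in the order, d-separation behaves like separation in the moral graph, and a small computable set contains a vertex beyond that point. Second, from such a vertex a list of $O(k)$ candidates yields either the desired variable or new information about the masked edges.

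## 2 EXISTENCE OF EXPLANATIONS WITH FEW MASKED EDGES

### 2.1 Problems (A) and (B)

The knowledge is first simplified. FAIL if $\mathbf R$ meets $\mathbf F$, or if more than $k$ edges of $\mathbf R$ join separable pairs. For each $a\to b$ in $\mathbf R$, add $(a,b)$ to $\mathbf O$ if the pair is separable, and otherwise add $b\to a$ to $\mathbf F$. Now $|\mathbf O|\le q+k$.

An order $\pi$ is *admissible* if it respects $\mathbf O$ and $M_\pi$ avoids $\mathbf F$. In that case $M_\pi\cup\mathbf R$ is a consistent explanation. Every consistent explanation contains one of this form, by fact F2.

To *guess* is to follow each option on a separate branch. A branch keeps a graph $G$ on the unplaced vertices, a set $\Phi$ of pairs thought to be masked edges, and an ordered list $L$ of vertices thought to be ends of masked edges. Initially $G=M$ and both records are empty. A branch fails if it has added more than $k$ adjacencies to $G$ in total, if $|\Phi|>k$, or if $|L|>2k$.

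#### 2.1.1 Phase I

The *canonical DAG* of $G$ replaces each bidirected edge by a latent common parent and each undirected edge by a common child that is conditioned on. For an edge $c\leftrightarrow d$, let $G^{cd}$ be the maximal ancestral graph of the canonical DAG with $c\to d$ added.

- S1 While $G$ has an edge $c\leftrightarrow d$, replace $G$ by $G^{cd}$ or $G^{dc}$. If one of them has the skeleton of $G$, take it. Otherwise guess.
- S2 While the undirected edges contain a chordless cycle of length at least four, choose one. FAIL if its length exceeds $k+3$. Otherwise guess a vertex on it and join its two neighbors on the cycle by an undirected edge.
- S3 The undirected edges now form a chordal graph. Orient them without cycles or unshielded colliders.

#### 2.1.2 Phase II

From here on $\mathbf O$ is restricted to pairs of unplaced vertices. A vertex $v$ is *free* if

1. it is a sink of some DAG Markov equivalent to $G$,
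2. no edge $w\to v$ with $w$ adjacent to $v$ is in $\mathbf F$, and
3. it is not a tail of $\mathbf O$.

The phase has two steps.

- S1 While there is a free vertex, make it a sink by covered reversals, delete it from $G$, and put it in front of the vertices already placed.
- S2 If vertices remain, go to phase III. Otherwise let $\pi$ be the resulting order, output $M_\pi\cup\mathbf R$ if it is a consistent $k$-explanation, and STOP.

#### 2.1.3 Phase III

Relative to the order being sought, a vertex is *late* if it and its predecessors together meet every set $D(e)$. Otherwise it is *early*.

In an undirected graph $U'$, write $x\Rightarrow w$ if $w$ is a neighbor of $x$ and $w\to x$ is in $\mathbf F$. A vertex is *simplicial* if its neighbors are pairwise adjacent. A simplicial vertex $x$ is *loose* if there is no $w$ with $x\Rightarrow w$. A *peak* is a chordless path $a,v,b$ in which $v$ is late and follows both $a$ and $b$.

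- S1 FAIL if $k$ adjacencies have already been added. Use the greedy algorithm to find a set meeting every $D(e)$ that contains no tail of $\mathbf O$. FAIL if its size exceeds $2k^2(1+2\ln n)$. Add the heads of $\mathbf O$ and one arbitrary vertex, and call the result $S$.
- S2 Guess the last vertex $s$ of $S$. Guess which initial segment of the unplaced members of $L$ is early.
- S3 Form $U'$ from the moral graph of $G$ by joining the unplaced pairs in $\Phi$ and all pairs of early members of $L$.
- S4 Compute the list of Lemma 10, which holds at most two loose vertices and $10k+13$ possible peaks. Guess an item. If it is a vertex $v$, go to phase IV.
- S5 If the item is a path $a,v,b$, guess one of two actions. The first adds $\{a,b\}$ to $\Phi$. The second, available when $a,b$ are not both in $L$, inserts the missing ones into $L$ as early vertices, in guessed positions. Go to S3.

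#### 2.1.4 Phase IV

- S1 If $v$ is in $L$, move it to the end of $L$. Reverse covered edges out of $v$ until none remains.
- S2 Consider the children of $v$ that do not descend from another child of $v$. FAIL if there are none or more than $k+1$. Otherwise guess one, reverse the edge from $v$ to it, and go to phase II.

### 2.2 Correctness

**Theorem 1 (Minimal explanations)** *Let $\mathcal M$ be the dependency model of a given maximal ancestral graph. In time*
$$(k+2)^{O(k)}\,(q+1)^k\,n^{O(1)}$$
*the algorithm outputs a list of consistent $k$-explanations such that the skeleton of every consistent $k$-explanation contains the skeleton of a listed one. The number of inclusion-minimal skeletons of consistent $k$-explanations is at most $(k+2)^{O(k)}(q+1)^k$.*

The numbers of required and forbidden edges are unrestricted. For $q=0$, the number of minimal ways to reconcile data and knowledge with at most $k$ further adjacencies is thus bounded by a function of $k$ alone. All proofs are in the appendix.

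## 3 CAUSAL RELATIONSHIPS COMMON TO ALL $k$-EXPLANATIONS

### 3.1 Problem (C)

The *breaking number* $\kappa(\varphi)$ of a claim $\varphi$ about the causal graph is the least number of masked edges in a consistent explanation where $\varphi$ is false. It is infinite if there is no such explanation. So $\varphi$ holds in all consistent $k$-explanations exactly when $\kappa(\varphi)>k$. For an orientation, Meek's rules decide whether $\kappa>0$.

**Theorem 2 (Common relationships)** *Under the assumption and within the time bound of Theorem 1, one can decide whether $\kappa(\varphi)\le k$, and if so compute it, for the claims "$x\to y$ is an edge" and "$x\to y$ is not an edge". If $q=0$, the same holds for "$x$ is an ancestor of $y$".*

For example, let $M$ have the edge $x\to y$ and edges $z_i\to x$ for $i=1,\dots,r$, with $r\ge2$. Meek's rules orient $x\to y$ for every $r$. In an order with $y<x$, each $z_i$ before $x$ must be joined to $y$, and each $z_i$ after $y$ must be joined to all other $z_j$. The best choices put all the $z_i$ first or all last. Without background knowledge the breaking number of $x\to y$ is therefore $\min\{r,\binom r2\}$, which is 1 for $r=2$ and 10 for $r=10$.

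Now suppose the modeler knows that $z_1$ is adjacent to neither $z_2$ nor $y$. Under faithfulness this adds nothing, because the data already say so. Here it makes the breaking number infinite.

### 3.2 What the breaking number measures

The breaking number also governs inference when edges are weak instead of exactly masked. Fix $V$ and draw $N$ independent observations from a centered normal distribution. Assume that its covariance $\Sigma_0$ is positive definite and that its independence facts are exactly $\mathcal M$. Let $m$ be the number of inseparable pairs. Assume that a consistent explanation exists, and let $\kappa_0$ be the least number of masked edges in one.

**Theorem 3 (Statistical meaning)**

*(i) Take as null hypothesis that the distribution is centered normal and faithful to a consistent DAG with at most $m+k$ edges in which $\varphi$ is false. If $\kappa(\varphi)>k$, there are tests whose size tends to 0 and whose power at $\Sigma_0$ tends to 1. If $\kappa(\varphi)\le k$, no test at any sample size has power at $\Sigma_0$ above its size.*

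*(ii) Let the prior be supported on exactly the consistent DAGs, each with a smooth, positive, proper density on its linear normal parameters. If $\kappa(\varphi)$ is finite, the posterior probability that $\varphi$ is false is*
$$N^{-(\kappa(\varphi)-\kappa_0)/2}\,e^{O_P(1)}.$$
*Otherwise it is exponentially small, with probability tending to 1.*

The arguments for Theorem 3 are standard, and the negative half of (i) follows Robins et al. (2003). What Theorem 2 adds is a way to compute the threshold and the exponent.

## 4 RELATED TOPICS

### 4.1 Lower bounds

Meek remarked that his knowledge could be extended by a partial order. With masked edges that extension is harder than required and forbidden edges, which explains the factor $(q+1)^k$.

**Theorem 4 (Lower bounds)**

*(i) With $k$ in the input, problem (A) is NP-complete, even when $M$ is a DAG and the knowledge is one required edge. Deciding whether an edge of a DAG $M$ has breaking number at most $k$ is NP-complete with no background knowledge.*

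*(ii) With unrestricted $\mathbf O$, problem (A) is W[2]-hard in $k$, even when $\mathbf F=\mathbf R=\emptyset$ and the components of $M$ are directed paths with at most three vertices. Under the exponential time hypothesis it has no $f(k)\,n^{o(k)}$ algorithm.*

### 4.2 Sparse graphs and fill-in

Matzkevich and Abramson (1993) and Peña (2011) study how to obtain $G_\pi$ by reversals when the order is given. Raskutti and Uhler (2018) minimize the number of edges over all orders. Chickering et al. (2004) prove that a closely related learning problem is NP-hard. To my knowledge no published algorithm solves problem (A) in time $f(k)n^{O(1)}$.

When $M$ is undirected and $\mathcal K$ is empty, problem (A) is minimum fill-in. Cai (1996) and Kaplan et al. (1999) give faster algorithms for that case, and step S2 of phase I is their branching on chordless cycles.

Several other tools have known sources. Phase II adapts the sink removal of Dor and Tarsi (1992). Step S1 of phase I is related to the mark changes of Zhang and Spirtes (2005). The choice of child in Lemma 3 follows Chickering's (2002) proof of Meek's conjecture. Lemma 9 is modeled on Dirac's theorem on simplicial vertices and its extension by Berry and Bordat (1998).

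### 4.3 Other sources of error

Zhao (2026) studies the effect of weak edges on confidence intervals after causal discovery. Another recent preprint (arXiv:2612.29594) measures sensitivity to mistaken orientation knowledge with the skeleton fixed. In the present paper the knowledge is trusted and the skeleton is in doubt.

Although $M$ may be any maximal ancestral graph, the explanations here have no latent variables. If latent variables are allowed, complete orientation with background knowledge is NP-hard even without masked edges (Wang and Zhou 2026). I do not treat dependency models that no ancestral graph represents, or the computation of $\kappa$ for claims that one variable is not an ancestor of another.

## 5 APPENDIX — PROOFS

I use three known facts.

**F1** (Richardson and Spirtes 2002). Consider a DAG with observed vertices $V$, latent vertices, and a set $Z$ of vertices that are always conditioned on. Its dependency model on $V$ is that of a maximal ancestral graph, computable in polynomial time. That graph joins the inseparable pairs. Its edge between $a$ and $b$ lacks an arrowhead at $a$ exactly when $a$ is an ancestor of $b$ or of $Z$. Every maximal ancestral graph arises in this way from its canonical DAG.

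**F2** (Pearl 1988). These models are graphoids. Hence $G_\pi$ explains the model of $G$, and it is a subgraph of every explanation with topological order $\pi$. In particular $G_\pi$ has every adjacency of $G$. If $G'$ entails only statements that $G$ entails, then $G_\pi\subseteq G'_\pi$.

**F3** (Spirtes and Richardson; see Ali et al. 2009). Maximal ancestral graphs with the same skeleton are Markov equivalent if they agree on collider status at unshielded triples and at vertices discriminated by a common discriminating path. In either configuration, the vertex lies in no set separating the endpoints if it is a collider, and in every such set otherwise. Consequently, if two such graphs have the same skeleton and the model of one contains the model of the other, they are equivalent.

For a DAG as in F1, let $\Gamma_b$ be the moral graph of the ancestors of $b$, of its predecessors and of $Z$, with $Z$ then deleted. The moralization criterion (Lauritzen et al. 1990) gives, for $a<b$:

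> $(\star)$ The edge $a\to b$ is in $G_\pi$ if and only if $\Gamma_b$ has a path from $a$ to $b$ whose interior vertices are all latent or after $b$.

**Lemma 1** *Let $G$ and $G'$ be DAGs as in F1. Suppose that, for each $b$, every edge $u-w$ of $\Gamma'_b$ missing from $\Gamma_b$ has a detour $u-x-w$ in $\Gamma_b$, where $x$ is latent or $u,w<x$. Then $G'_\pi\subseteq G_\pi$.*

**Proof** — Take a path as in $(\star)$ for $G'$ and a missing edge on it. If $x$ is latent or after $b$, use the detour. Otherwise $u$ and $w$ both precede $b$. This is impossible, since only one vertex of the path precedes $b$. □

**Lemma 2** *Every branch of phase I takes polynomial time. If $M_\pi$ has at most $k$ masked edges, some branch ends with an explanation $G$ such that $G_\pi=M_\pi$.*

**Proof** — Steps S1 and S2 create no independence. By F2 it suffices, for these steps, to find a choice that adds no edge to $G_\pi$.

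A replacement in S1 that preserves the skeleton preserves the model, by F3. By F1 it removes an arrowhead and adds none. Every other replacement in S1 or S2 adds an adjacency. This bounds the time.

Suppose S1 guesses. Work in the canonical DAG and let $\lambda$ be the latent parent of $c$ and $d$. The vertex sets of the graphs $\Gamma_b$ increase with $b$, so without loss of generality $c$ is in $\Gamma_b$ whenever $d$ is. Adding $c\to d$ then leaves these vertex sets unchanged. Each new moral edge joins $c$ to $d$ or to a parent of $d$, and has a detour through $\lambda$. Lemma 1 applies.

In S2, choose the last vertex $x$ of the cycle. All cycle vertices are ancestors of $Z$, so the vertex sets are again unchanged. The new edge has a detour through $x$, and Lemma 1 applies. Repeating this on a cycle of length $\ell$ shows that $M_\pi$ contains $\ell-3$ of its chords. Hence $\ell\le k+3$.

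Step S3 preserves the model by F3. Ends of undirected edges have no parents, so no unshielded collider changes. Without bidirected edges, no discriminated vertex is a collider.

Every adjacency added on this branch belongs to $G_\pi=M_\pi$, so there are at most $k$ of them. □

In Lemmas 3 to 10, $G$ is a DAG without latent or conditioned vertices, $\pi$ is an order of its vertices, and $H=G_\pi$. Let $U$ be the moral graph of $G$. Let $T$ be the set of ends of the adjacencies that $H$ has and $G$ lacks.

For a reversal of $x\to y$, put $A=pa(x)\setminus pa(y)$ and $B=pa(y)\setminus(pa(x)\cup\{x\})$. The new adjacencies join $A$ to $y$ and $B$ to $x$. A pair in $P\cup\{y\}$ that lies in neither $pa(x)$ nor $pa(y)\cup\{y\}$ has one member in $A$ and one in $B\cup\{y\}$. Call such a pair *crossing*. Both members of a crossing pair are ends of new adjacencies, and every new moral edge is crossing.

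**Lemma 3**

*(i) If some vertex has an earlier child, let $x$ be the last such vertex. Then $x$ has an earlier child $y$ such that $x\to y$ can be reversed without changing $G_\pi$.*

*(ii) A sequence of reversals leads from $G$ to $H$.*

*(iii) Every edge of the moral graph of $H$ that is not in $U$ has both ends in $T$.*

**Proof** — (i) Let $d$ be the first descendant of $x$, so $d<x$. Among the children of $x$ that are ancestors of $d$, let $y$ be first in a topological order of $G$. There is then no other directed path from $x$ to $y$. By the choice of $x$, all descendants of a vertex after $x$ are after $x$. The members of $P\cup\{y\}$ are ancestors of $d$, so they all precede $x$.

If $b<d$, neither $x$ nor $y$ is in $\Gamma_b$, and $\Gamma_b$ is unchanged. If $b\ge d$, both are in $\Gamma_b$, and its vertex set remains closed under parents after the reversal. Every new moral edge lies within $P\cup\{y\}$ and has a detour through $x$. Lemma 1 and F2 give the claim.

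(ii) Each reversal in (i) either adds an adjacency, or keeps the skeleton and reduces the number of edges that disagree with $\pi$. So the process ends at a DAG with topological order $\pi$. By F2 that DAG is $H$.

(iii) Such an edge is crossing at some step of the sequence. □

From now on assume that $\pi$ respects $\mathbf O$, that $H$ avoids $\mathbf F$, and that $H$ has at most $k$ more adjacencies than $G$. Thus $|T|\le2k$.

Let $\pi'$ result from moving a vertex $v$ to the end. Call $v$ *movable* if $\pi'$ respects $\mathbf O$, $G_{\pi'}$ avoids $\mathbf F$, and every adjacency of $G_{\pi'}$ is one of $H$.

**Lemma 4** *Free vertices can be found, and made sinks by covered reversals, in polynomial time. They are movable.*

**Proof** — Suppose $v$ is a sink of an equivalent DAG. Take a topological order of that DAG with $v$ last. If $v$ has a child in $G$, Lemma 3(i) for this order gives a reversal out of $v$ that adds no adjacency, so the edge is covered. The same holds after any covered reversal. Reversing covered edges out of $v$ for as long as possible therefore makes $v$ a sink.

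Now let $v$ be free. Equivalent DAGs have the same $G_\pi$, so assume $v$ is a sink of $G$. For $b\ne v$, the graph $\Gamma_b$ for $\pi'$ omits $v$ and is a subgraph of the one for $\pi$. By $(\star)$, $b$ gains no parent. The parents of $v$ in $G_{\pi'}$ are its parents in $G$. The last two conditions in the definition of a free vertex finish the proof. □

**Lemma 5** *If no vertex is free, some set of at most $2k^2$ vertices meets every $D(e)$ that contains no tail of $\mathbf O$.*

**Proof** — Fix a sequence as in Lemma 3(ii). Select the vertex $y$ of each reversal $x\to y$ that is not covered. Also select one vertex of $D(e)$ for each married pair $e\subseteq T$. This selects at most $k+\binom{2k}2=2k^2$ vertices.

Suppose $D=D(e)$ contains neither a selected vertex nor a tail of $\mathbf O$. Then $e\not\subseteq T$, so $e$ never becomes adjacent and is never crossing. Call a set *hot* if it contains $e$ or meets $D$. In $G$, a vertex is in $D$ exactly when its parent set is hot. I claim that this stays true along the sequence, with $D$ fixed, and that each reversed edge $x\to y$ has both ends or neither end in $D$.

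*Case 1* — $y\in D$. Since $y$ is not selected, the edge is covered, and $pa(x)\cup\{x\}$ is hot. This set cannot contain $e$ with $x\in e$, because $x$ is adjacent to its parents. So $x\in D$ or $pa(x)$ is hot, and these conditions are equivalent. Both new parent sets contain $pa(x)$ and are hot.

*Case 2* — $y\notin D$. Then $pa(y)$ is not hot, so $x\notin D$ and $pa(x)$ is not hot. The set $P\cup\{y\}$ misses $D$. It does not contain $e$, since $e$ would then be crossing. Neither new parent set is hot.

This proves the claim. Now apply to $G$ only the reversals of Case 1. Each is still covered, since that depends only on parent sets of members of $D$. The result is equivalent to $G$. In it, $D$ is closed under children and each member of $D$ has the same parents as in $H$.

The last vertex of $D$ is therefore a sink of this DAG. Its incoming edges are in $H$, so they are not forbidden, and it is not a tail of $\mathbf O$. It is free, a contradiction. □

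The late vertices form a final segment of $\pi$. Let $H^+$ be the skeleton of $H$ with all pairs of early vertices joined.

**Lemma 6**

*(i) If $b$ is late and $a<b$, then $a\to b$ is in $H$ if and only if $U$ has a path from $a$ to $b$ whose interior is after $b$. In particular $U\subseteq H^+$.*

*(ii) If the interior of a path in $H^+$ is after both of its ends, the ends are adjacent in $H^+$.*

**Proof** — (i) Since $\Gamma_b\subseteq U$, one direction follows from $(\star)$. For the other, lateness implies that $\Gamma_b$ contains a common child of every married pair. So every married pair is an edge of $\Gamma_b$, and $\Gamma_b$ is an induced subgraph of $U$.

Take a shortest path of the stated kind, and suppose it leaves $\Gamma_b$. Among its vertices outside $\Gamma_b$, let $u$ be last in a topological order of $G$. The vertex $u$ is in no married pair, and its children are outside $\Gamma_b$. Both its neighbors on the path are therefore its parents. They are adjacent in $U$, which gives a shorter path. Hence the path lies in $\Gamma_b$.

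(ii) Let $a<b<v$, with $a$ and $b$ neighbors of $v$ in $H^+$. If $b$ is early, $a$ and $b$ are joined by definition. If $b$ is late, so is $v$. The two paths to $v$ given by (i) then combine to give $a\to b$, again by (i). For a longer path, repeatedly bypass its last interior vertex. □

Let $U'$ be any graph with $U\subseteq U'\subseteq H^+$. An edge of $U'$ with a late end is an adjacency of $H$. So if $x$ is late and $x\Rightarrow w$, then $x<w$.

**Lemma 7** *A loose late vertex $v$ that is not a tail of $\mathbf O$ is movable.*

**Proof** — Early vertices keep their predecessors, and hence their parents. Let $b\neq v$ be late in $\pi$, and let $a\to b$ be in $G_{\pi'}$. By $(\star)$, $U$ has a path from $a$ to $b$ whose interior vertices, except possibly $v$, are after $b$ in $\pi$. Since $v$ is simplicial in $U'$, it can be bypassed. Lemma 6(ii) then puts $a\to b$ in $H$.

The parents of $v$ in $G_{\pi'}$ are its neighbors in $U$. They are adjacent to $v$ in $H$, and looseness says that none of these edges is forbidden. □

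**Lemma 8** *Suppose a late vertex $v$ on a chordless path of $U'$ has an earlier vertex somewhere on each side. Then the path contains a peak whose middle is within distance $k$ of $v$.*

**Proof** — Restrict the path to the segment between the nearest earlier vertices on the two sides. Its interior is late, and $v$ is the earliest interior vertex.

For every other interior vertex $w$, take the nearest vertex earlier than $w$ on each side. This pair is adjacent in $H^+$ by Lemma 6(ii), and nonadjacent in $U'$. Different $w$ give different pairs, because $w$ is the earliest vertex strictly between its pair. For the same reason the pair is not the two ends of the segment, so it has a late member.

Each such pair is thus an adjacency of $H$ and not of $G$. The segment has at most $k+1$ interior vertices, and the last of them in $\pi$ is the middle of a peak. □

For a vertex set $C$ of $U'$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$. Let $x$ and $z$ be distinct and nonadjacent. Delete $x$ and its neighbors, and let $C$ be the component containing $z$. Say that $x$ *faces* $z$ if $N(C)$ contains a vertex $c$ with $x\Rightarrow c$, or contains two nonadjacent vertices. The next lemma holds in any graph and makes no use of $\pi$.

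**Lemma 9** *Let $C_1,C_2$ be disjoint, nonempty, connected sets with no edge between them and with $N(C_1)\subseteq N(C_2)$. Then some $x\in C_1$ (a) is loose, (b) lies on a $\Rightarrow$-cycle, (c) is one of two vertices that face each other, or (d) faces every vertex of $C_2$.*

**Proof** — Use induction on $|C_1|$.

*Case 1* — Some $y\in N(C_1)$ is not adjacent to all of $C_1$. Delete the neighbors of $y$ from $C_1$, and let $C_1'$ be a component of the remainder. Let $C_2'=C_2\cup\{y\}$, which is connected and has no edge to $C_1'$. A vertex of $N(C_1')$ is either in $N(C_1)\setminus\{y\}$ or a neighbor of $y$ in $C_1$. So $N(C_1')\subseteq N(C_2')$, and induction applies.

*Case 2* — Every vertex of $N(C_1)$ is adjacent to all of $C_1$. If $N(C_1)$ is not a clique, or if $x\Rightarrow c$ for some $x\in C_1$ and $c\in N(C_1)$, then (d) holds. Assume neither.

If $C_1$ is a clique, its vertices are simplicial and $\Rightarrow$ never leads out of it. So (a) or (b) holds.

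Otherwise take nonadjacent $u,u'\in C_1$ and a minimal set separating them. This set contains $N(C_1)$. After deleting it, the components $C'$ and $C''$ of $u$ and $u'$ are proper subsets of $C_1$. By minimality, $N(C')$ and $N(C'')$ both equal the separator. Apply induction to $(C',C'')$ and to $(C'',C')$. Either one of the two resulting vertices satisfies (a), (b) or (c), or they face each other, which gives (c). □

**Lemma 10** *From $U'$, $\mathbf F$, $k$ and a vertex $s$, one can compute in polynomial time at most two loose vertices and at most $10k+13$ chordless three-vertex paths with the following property. If $s$ is late, then one of the vertices is at or after $s$, or one of the paths is a peak.*

**Proof** — First suppose that $x$ faces $z$, with $C$ as in the definition. I build a list $\Lambda(x,z)$ of at most $2k+3$ paths that contains a peak whenever $x$ is late and $z<x$.

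Fix the one or two vertices of $N(C)$ that witness the facing. For each such $c$, take a chordless path $x,c,\dots,z$ that continues inside $C$, and list its first $k+1$ consecutive triples. For two nonadjacent witnesses $c,c'$, also list $c,x,c'$. If some witness follows $x$, Lemma 8 gives a listed peak. This always happens when $x\Rightarrow c$. If both nonadjacent witnesses precede $x$, then $c,x,c'$ is a peak.

Now start at $s$. While the current vertex is simplicial but not loose, follow $\Rightarrow$ to another vertex. If $s$ is late, every step moves later, so an empty list may be returned if a vertex repeats. If a loose vertex is reached, return it. It remains to treat the case where the current vertex, again called $s$, has two nonadjacent neighbors.

A minimal set separating those neighbors contains $s$. Let $C_1,C_2$ be their components after it is deleted, so that $N(C_1)=N(C_2)$. By checking each vertex, find $x_1\in C_1$ and $x_2\in C_2$ as in Lemma 9 for $(C_1,C_2)$ and $(C_2,C_1)$. Shortest paths from $s$ within $C_1\cup\{s\}$ and $C_2\cup\{s\}$ form a chordless path from $x_1$ through $s$ to $x_2$.

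List the triples of this path whose middles are within distance $k$ of $s$. For each $x_i$, according to its case in Lemma 9, also list

- (a) the vertex $x_i$;
- (b) nothing;
- (c) $\Lambda(x_i,x')$ and $\Lambda(x',x_i)$, where $x_i$ and $x'$ face each other;
- (d) $\Lambda(x_i,x_{3-i})$.

This gives at most $(2k+1)+4(2k+3)=10k+13$ paths.

Let $s$ be late. If both $x_i$ precede $s$, Lemma 8 gives a listed peak. Otherwise let $x$ be the later of $x_1,x_2$. Then $x>s$, so $x$ is late. In case (a), $x$ is the required vertex. Case (b) is impossible, since $\Rightarrow$ always moves later from a late vertex. In case (c), the later of $x,x'$ is late and faces the earlier. In case (d), $x$ faces the earlier of $x_1,x_2$. In these last two cases a listed $\Lambda$ contains a peak. □

**Proof of Theorem 1** — Every output is checked, so it is a consistent $k$-explanation. Let $H_0$ be any consistent $k$-explanation. Choose an admissible $\pi$ for which the skeleton $E$ of $M_\pi$ is contained in that of $H_0$ and is inclusion-minimal among admissible orders. It suffices to find a branch ending in an admissible order with skeleton $E$.

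I allow $\pi$ to change along the branch, while keeping these properties.

1. The order $\pi$ is admissible and ends with the placed vertices in their placed order, and $M_\pi$ has skeleton $E$.
2. The graph $G$ entails only statements in $\mathcal M$, and $G_\pi$ is the restriction of $M_\pi$ to the unplaced vertices.
3. The pairs in $\Phi$ are separable pairs in $E$. The members of $L$ are ends of separable pairs in $E$, and the unplaced ones are listed in the order $\pi$.

Lemma 2 establishes the properties after phase I.

They survive moving a movable vertex to the end of the unplaced vertices, with $L$ updated accordingly. Indeed, the parents of placed vertices do not change, and on the unplaced vertices $M_{\pi'}\subseteq G_{\pi'}$. So $\pi'$ is admissible with skeleton inside $E$. Minimality of $E$ makes both inclusions equalities. Lemma 4 now covers phase II, since deleting a sink that is last in $\pi$ preserves property 2.

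Suppose no vertex is free. Then $H=G_\pi$ has an adjacency that $G$ lacks. Otherwise the two would be equivalent and the last vertex would be free. Every adjacency added so far is a separable pair in $E$, so fewer than $k$ have been added.

There are at most $n^2$ sets $D(e)$, so the greedy hitting set is within a factor $1+2\ln n$ of the smallest. By Lemma 5, step S1 of phase III does not fail. The last vertex $s$ of $S$ is at or after every head of $\mathbf O$, hence after every tail. Every $D(e)$ contains a tail or meets $S$, so $s$ is late.

Let the guesses in S2 be correct. Then $U\subseteq U'\subseteq H^+$, and Lemma 10 applies. Suppose it gives a peak $a,v,b$. By Lemma 6(ii), $\{a,b\}$ is in $H^+$ but not in $U'$.

*Case 1* — The pair is adjacent in $H$. It is then a separable pair in $E$ that is not yet in $\Phi$. Add it.

*Case 2* — The pair is not adjacent in $H$. Then $a$ and $b$ are early, so they are not both in $L$. They are parents of $v$ in $H$, so they are in $T$ by Lemma 3(iii). Insert the missing ones in their correct positions.

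Property 3 is preserved, so $|\Phi|\le k$ and $|L|\le2k$. Lemma 10 must therefore eventually give a loose vertex $v\ge s$. By Lemma 7 it is movable. Move it to the end.

The covered reversals in phase IV do not make $v$ a sink, since $v$ would then have been free. By Lemma 3(i), one of the children considered in S2 gives a reversal that preserves $G_\pi$. These children are pairwise nonadjacent in $G$. By $(\star)$, with paths through $v$, they are pairwise adjacent in $G_\pi$. So there are at most $k+1$ of them, and the branch continues. The reversal is not covered and adds an adjacency. After at most $k$ such rounds every vertex is placed.

It remains to count branches. On any branch, phase I makes at most $k+1$ guesses and phase III passes S1 at most $k$ times. Step S5 runs at most $3k+1$ times in total, because $\Phi$ and $L$ are never reset. So there are at most $k$ guesses of $s$, each among at most $2k^2(1+2\ln n)+q+k+1$ vertices. There are $O(k+1)$ other guesses, each among $O(k+1)$ options.

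The inequality $t^k\le k!\,e^t$ gives $(1+2\ln n)^k\le e\,k!\,n^2$. Each branch takes polynomial time, and the time bound follows.

For the last assertion, replace the greedy hitting set by a smallest one, failing if its size exceeds $2k^2$. The same proof applies. Every minimal skeleton is then output, and the number of branches that produce an output is at most $(k+2)^{O(k)}(q+1)^k$. □

**Proof of Theorem 2** — To negate the first claim, add $x\to y$ to $\mathbf F$. To negate the second, add it to $\mathbf R$. For distinct $x,y$, a DAG has no directed path from $x$ to $y$ exactly when some topological order puts $y$ before $x$. So the third claim is negated by $\mathbf O=\{(y,x)\}$. In each case apply Theorem 1 and take an output with the fewest edges. □

**Proof of Theorem 3** — Let $\mathcal N(H)$ be the set of positive definite covariances that are Markov to a DAG $H$. It is closed in the positive definite cone. It is smoothly and identifiably parameterized by $n$ error variances and one coefficient per edge. It contains $\Sigma_0$ exactly when $H$ explains $\mathcal M$. An explanation with $j$ masked edges has $n+m+j$ parameters. Let $\hat\Sigma$ be the sample covariance.

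(i) Use the metric $\rho(\Sigma,\Sigma')=\max_i|\ln\lambda_i|$, where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. Under $\Sigma$, the distribution of $\rho(\Sigma,\hat\Sigma)$ does not depend on $\Sigma$, and it concentrates at 0.

If $\kappa(\varphi)>k$, the null hypothesis lies in finitely many closed sets that miss $\Sigma_0$. It is therefore at distance at least some $\delta>0$ from $\Sigma_0$. Reject when $\rho(\Sigma_0,\hat\Sigma)<\delta/2$.

If $\kappa(\varphi)\le k$, then $\Sigma_0\in\mathcal N(H)$ for some DAG $H$ of the null hypothesis. Covariances faithful to $H$ are dense in $\mathcal N(H)$ (Spirtes et al. 1993). The rejection probability of any test is continuous in the covariance, so its power at $\Sigma_0$ is at most its size.

(ii) The log likelihood ratio of $\Sigma$ to $\Sigma_0$ is $N[KL(\hat\Sigma\|\Sigma_0)-KL(\hat\Sigma\|\Sigma)]$. The first divergence tends to 0, and the second is small only when $\rho(\Sigma,\hat\Sigma)$ is small. With probability tending to 1, the likelihood ratio is thus exponentially small, uniformly outside any fixed neighborhood of $\Sigma_0$. The priors are proper, so this bounds the contribution of every DAG that is not an explanation.

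For an explanation with $j$ masked edges, the Laplace approximation (Haughton 1988) shows that the marginal likelihood divided by the likelihood at $\Sigma_0$ is $N^{-(n+m+j)/2}e^{O_P(1)}$. Sum over the consistent DAGs where $\varphi$ is false, and divide by the sum over all consistent DAGs. □

**Proof of Theorem 4** — (i) An order is a certificate, so both problems are in NP. Yannakakis (1981) proved the following problem NP-complete. Given a bipartite graph with sides $Q$ and $Z$, can $t$ edges be added so that the neighborhoods of the vertices of $Z$ form a chain under inclusion? Let $t^*$ be the least such $t$.

Build $M$ by directing the given edges from $Q$ to $Z$. Add a vertex $x$ that is a parent of all of $Z$, and a vertex $y$ that is a child of every other vertex. Consider any order with $y<x$. By $(\star)$, two parents of $y$ are adjacent in $M_\pi$ if one of them follows $y$. This has three consequences.

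- The vertex $x$ is adjacent to all of $Q$.
- Any two vertices of $Z$ are adjacent. If both precede $y$, use the path through $x$.
- If $p\in Q$ is a parent of $z$, and $z<z'$ in $Z$, then $p$ is adjacent to $z'$. If both $p$ and $z'$ precede $y$, use the path $p,x,z'$, where $p$ and $x$ are married at $z$.

The last item shows that $M_\pi$ contains a chain completion of the bipartite graph. So it has at least $|Q|+\binom{|Z|}2+t^*$ masked edges.

Conversely, sort $Z$ by increasing neighborhood in an optimal completion, and use the order $Q,Z,y,x$. By $(\star)$ there is no edge within $Q$, and $p\in Q$ is joined to $z'$ only if it is a parent of some $z\le z'$. So the bound is attained. Requiring $y\to x$ proves the first assertion. Since $x,y$ are inseparable, the same number is the breaking number of $x\to y$.

(ii) I reduce from hitting set with parameter $k$, for which both lower bounds are known (Cygan et al. 2015). The graph $M$ consists of an isolated vertex $r$ and disjoint directed paths on three vertices. By $(\star)$, a path contributes one masked edge if its middle follows both of its ends, and none otherwise.

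For each element $i$ take a path $a_i\to u_i\to b_i$, and put $a_i<r$ and $b_i<r$ in $\mathbf O$. For each set $\{i_1,\dots,i_t\}$ take new paths $c_j\to w_j\to d_j$ for $j=1,\dots,t$. Writing $w_{t+1}$ for $u_{i_t}$, add the constraints
$$r<w_1,\qquad c_j<u_{i_j},\qquad d_j<w_{j+1}.$$

Take an admissible order with at most $k$ masked edges, and let $X=\{i:u_i>r\}$. Each member of $X$ accounts for one masked edge.

Suppose a set misses $X$ and none of its paths contributes a masked edge. If $w_j>r$, then $c_j<u_{i_j}<r<w_j$, so $d_j>w_j$ and $w_{j+1}>r$. Induction gives $u_{i_t}>r$, a contradiction. Every set missed by $X$ therefore accounts for a masked edge of its own. Adding one element from each such set gives a hitting set of size at most $k$.

Conversely, let $X$ be a hitting set, and in each set choose $j$ with $i_j\in X$. Order the vertices in six blocks:

1. for each set, the $c_l$ with $l\neq j$;
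2. for each set, $d_j,w_{j+1},d_{j+1},\dots,w_t,d_t$;
3. for each element, $a_i,u_i,b_i$, omitting $u_i$ if $i\in X$;
4. the vertex $r$;
5. for each set, $w_1,d_1,\dots,d_{j-1},w_j,c_j$;
6. the $u_i$ with $i\in X$.

This order respects $\mathbf O$. Only the paths of the members of $X$ contribute masked edges. □
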